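# How Many Model Updates Does a Deterministic PAC Learner Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-based Interval Estimation (MBIE) revises its model continually, while Rmax estimates each state-action pair once. Yet the original sample-complexity bounds for both grow as $\epsilon^{-3}$. This paper determines what revision is worth to a deterministic algorithm in a Markov Decision Process with $S$ states, $A\ge2$ actions, stochastic rewards and a fixed discount factor. If each pair may be updated at most $k$ times, the best exponent of $1/\epsilon$ is exactly $2+1/(2^k-1)$ for $k<S$, and exactly $2$ for $k\ge S$. When $S$ and $A$ are large relative to $k$, the first exponent is also optimal for algorithms that see all their data but change their deterministic policy at most $kSA$ times. For $S\ge8$ and sufficiently small $\epsilon$, nearly attaining the rate $\epsilon^{-2}$ takes $\Theta(SA\min\{S,\log\log(1/\epsilon)\})$ updates or policy changes.

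## 1. Introduction

A model-based learner must decide when to turn its experience into a new model. Rmax (Brafman & Tennenholtz, 2002) waits until a state-action pair has been tried a set number of times, estimates it, and never reconsiders. MBIE uses every sample as it arrives. Strehl and Littman (2005) presented this as a central virtue of MBIE and anticipated a provable advantage over earlier algorithms. Their bound, however, has the same $\epsilon^{-3}$ dependence on the accuracy as the bound for Rmax.

Later algorithms reached the optimal rate $\epsilon^{-2}$, with update budgets that grow as $\epsilon$ shrinks (Szita & Szepesvári, 2010; Lattimore & Hutter, 2012). Those results leave open whether the extra updates are necessary. In a bandit they are not: it suffices to sample each arm for a while and then commit.

This paper settles the question for deterministic algorithms, the class that Strehl and Littman consider. Write
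$$\alpha_k=2+\frac1{2^k-1}.$$
With at most $k<S$ updates per pair, the optimal rate is $\epsilon^{-\alpha_k}$. Thus no threshold for Rmax improves on $\epsilon^{-3}$, even with two states, while a form of MBIE with two updates per pair achieves $\epsilon^{-7/3}$. At $k=S$ the tradeoff ends abruptly. A new algorithm attains $\tilde O(\epsilon^{-2})$ with $S$ updates per pair, however small $\epsilon$ is. The bounds match in $\epsilon$ and in the number of updates, but not in the discount factor or the failure probability.

We first define two ways of counting updates and review related results. We then prove a lower bound for both counts and analyze two algorithms that together match it. Proposition 4 collects the conclusions.

## 2. Notation

A Markov Decision Process (MDP) has $S$ states, $A\ge2$ actions, transition function $T$, mean reward function $R$, and discount factor $0<\gamma<1$. Rewards are random and lie in $[0,1]$. Put $H=1/(1-\gamma)$, so values lie in $[0,H]$ and $1+\gamma H=H$. We write $z=(s,a)$ for a pair and $Tg(z)=\sum_{s'}T(z,s')g(s')$. The outcomes of successive trials of each pair are regarded as an i.i.d. sequence drawn in advance.

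The functions $V^\pi$, $V^*$ and $Q^*$ have their usual meanings. If $c_t=s_1,a_1,r_1,\dots,s_t$ is a partial path, $V^{\mathcal A}(c_t)$ is the expected discounted return of algorithm $\mathcal A$ from step $t$ onward, given $c_t$. For a stationary policy $\pi$ and $0<\rho<1$, let
$$w^\pi_\rho(z\mid s)=\sum_{i\ge0}\rho^i\Pr(\pi,\text{ started at }s,\text{ plays }z\text{ after }i\text{ steps}).$$
Throughout, $\epsilon,\delta\in(0,1)$, and $\tilde O$ hides logarithmic factors.

## 3. Performance Metrics and Update Counts

**Definition 1** (Kakade, 2003) Step $t$ is a *mistake* if $V^{\mathcal A}(c_t)<V^*(s_t)-\epsilon$. An algorithm has *sample complexity* at most $C$ if, in every MDP of the given size and discount factor and from every start state, it makes at most $C$ mistakes with probability at least $1-\delta$.

**Definition 2** At step $t$, an algorithm knows $S,A,\gamma,\epsilon,\delta$ and all states and actions so far, including $s_t$. Rewards are stored unread. A *model update* of a pair reads all rewards stored for that pair. After any number of updates, the algorithm selects a deterministic stationary policy $\pi_t$ and plays $\pi_t(s_t)$. A *policy change* occurs if $\pi_t\ne\pi_{t-1}$. All choices are deterministic functions of what the algorithm has seen.

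Every deterministic learner can be written in this form. We bound the two counts separately. The lower bound on policy changes therefore covers learners that read every reward immediately, and the lower bound on updates covers learners that change policy at every step. Showing transitions for free only strengthens these bounds. Our own algorithms use nothing but the current state and visit counts between updates.

Strehl, Li and Littman (2009) and Lattimore and Hutter (2012) proved lower bounds of order $SA/\epsilon^2$ for fixed $\gamma$, with no restriction on updates. The algorithm of Lattimore and Hutter nearly attains this dependence on $\epsilon$ with an update budget logarithmic in $1/\epsilon$.

Limited adaptivity is better understood for regret. Cesa-Bianchi, Dekel and Shamir (2013), Perchet et al. (2016) and Gao et al. (2019) developed the batch sizes that we use. The closest result is that of Simchi-Levi and Xu (2019). In a bandit whose switching budget allows $k$ passes over the arms, their bounds say that regret $\epsilon$ per step takes about $\epsilon^{-\alpha_k}$ steps. This is the same exponent, but it yields no new bound on sample complexity. A bandit has sample complexity $\tilde O(\epsilon^{-2})$ after a single pass, and Strehl and Littman's reduction between sample complexity and average loss gives up a factor $1/\epsilon$.

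Bai et al. (2019) studied policy changes in episodic MDPs. Qiao et al. (2022) showed that near-optimal regret there requires doubly logarithmically many changes per state, action and stage. They also showed that two changes per state, action and stage suffice to find a near-optimal policy from a fixed start at rate $\tilde O(\epsilon^{-2})$. Definition 1 behaves differently because it charges for mistakes at every state visited, including states that are visited very rarely.

## 4. The Lower Bound

We build an MDP in which several states lead to the same arms with very different probabilities. A state that seldom reaches the arms needs only coarse estimates, and collecting fine ones from there is too costly. The agent meets these states in increasing order of reach, so it must examine every arm again for each of them.

### 4.1. The Hard MDPs

Fix $1\le k<S$ and $\delta\le1/8$. Define
$$N=(S-k)(A-1),\quad d=2+\lceil\log_AS\rceil,\quad X=\frac{\delta^2\gamma^d}{8\epsilon},\quad C=\lfloor NX^{\alpha_k}\rfloor,$$
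and assume
$$\epsilon\le\frac{\delta^2\gamma^{2d}}{64H},\qquad\text{that is,}\qquad X\ge8H\gamma^{-d}.\tag{1}$$
Let $\lambda=X^{\alpha_k-1}$. For $1\le j\le k+1$, put
$$x_j=\lambda^{1-2^{1-j}},\qquad p_j=\frac{x_j}X,\qquad \Delta_j=\frac{\delta^2}{x_j},\qquad m_j=\frac{2x_j^2}\delta .$$
Then $1=x_1\le\dots\le x_{k+1}=X$, and
$$x_j^2=\lambda x_{j-1}\ \ (j\ge2),\qquad p_j\gamma^d\Delta_j=8\epsilon.\tag{2}$$

States $1,\dots,k+1$ are *hubs*. A run consists of *rounds*, the first of which starts at hub 1. Whenever a round ends, the next starts at an independently drawn hub. Hub $j$ is drawn with probability $q_j$ proportional to $\theta^j$, where $\theta=\min\{1/X,\ \delta/(k(2C+1))\}$.

At every hub, one action *declines* and ends the round. The other actions are *entries*. An entry at hub $j\le k$ succeeds with probability $p_j$ and moves the agent to hub $k+1$. Otherwise it ends the round.

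Hub $k+1$ is the root of a tree with $S-k$ states. Apart from declining at the root, the tree has $(S-k)A-1$ pairs. Of these, $S-k-1$ are deterministic edges to children, assigned in breadth-first order, so the tree has at most $d$ levels. The remaining $N$ pairs are *arms*. Pulling an arm ends the round.

All rewards are Bernoulli. In the MDP $M_0$, entries have mean $1/2-2\epsilon$ and all other pairs have mean $1/2$. The MDP $M_{ij}$ is $M_0$ with the mean of arm $i$ increased by $\Delta_j$.

**Lemma 1** *In $M_0$, every entry is a mistake. In $M_{ij}$, every decline at hub $j$ is a mistake.*

**Proof:** Since the algorithm is deterministic, $V^{\mathcal A}(c_t)\le Q^*(s_t,a_t)$. In $M_0$ we have $V^*\equiv H/2$, and every entry has $Q^*=H/2-2\epsilon$.

In $M_{ij}$, let $D=V^*-H/2$ and $\bar D=\sum_lq_lD(l)$. The policy that never enters shows that $D\ge0$. Under any policy, a newly drawn round reaches the root with probability at most $p_1+\theta\le2/X$. A round lasts at least one step and contains at most one pull. Hence, by (1),
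$$\bar D\le2H\Delta_j/X\le\gamma^d\Delta_j/4 .$$
Measured relative to $H/2$, declining at hub $j$ is worth $\gamma\bar D$. Heading for arm $i$ involves at most two entries and is worth at least
$$-4\epsilon+p_j\gamma^d\Delta_j+(1-p_j)\gamma\bar D .$$
By (2), the difference is at least $-4\epsilon+\frac34\cdot8\epsilon=2\epsilon$. ∎

### 4.2. Every Phase Needs Almost Every Arm

For the rest of this section, suppose that the algorithm has sample complexity at most $C$. Probabilities refer to $M_0$ unless stated otherwise.

Let $\tau_0=1$. Let $\tau_j$ be the first step after the $(2C+1)$th round that starts at hub $j$; it is finite almost surely. Let $G$ be the event that both of the following hold:

- The run contains at most $C$ entries.
- For each $j\le k$, the first $2C+1$ rounds that start in $\{j,\dots,k+1\}$ all start at $j$.

The first condition fails with probability at most $\delta$, by Lemma 1. A draw conditioned to lie in $\{j,\dots,k+1\}$ differs from $j$ with probability at most $\theta$, so the second fails with probability at most $k(2C+1)\theta\le\delta$. Thus $\Pr(G)\ge1-2\delta$.

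On $G$, the times $\tau_j$ increase, and every round before $\tau_j$ starts at one of the hubs $1,\dots,j$. We call the steps $\tau_{j-1}\le t<\tau_j$ *phase $j$*.

**Lemma 2** *For each $i$ and $j$, the probability that $G$ holds and at most $m_j$ rewards of arm $i$ are read before $\tau_j$ is at most $2\delta$.*

**Proof:** The mean $\mu$ of arm $i$ in $M_0$ lies in $[1/4,1/2]$. So the Kullback–Leibler divergence of one of its rewards in $M_{ij}$ from one in $M_0$ is at most $\Delta_j^2/(\mu(1-\mu))\le8\Delta_j^2$. By Pinsker's inequality, the first $\lfloor m_j\rfloor$ rewards in the two MDPs can be coupled to agree except with probability at most
$$2\Delta_j\sqrt{m_j}=\delta\sqrt{8\delta}\le\delta .$$
Give the two runs the same transition randomness and the same rewards at all other pairs.

Suppose that the coupled rewards agree and that the event in the lemma occurs in $M_0$. The two runs then take the same actions before $\tau_j$. They contain at most $C$ entries in that time, so they decline at hub $j$ at least $C+1$ times. By Lemma 1, this has probability at most $\delta$ in $M_{ij}$. ∎

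The next lemma shows that these samples cannot have been gathered in advance.

**Lemma 3** *For each $j$,*
$$\sum_{i=1}^N\Pr\big(G,\text{ and arm }i\text{ is pulled more than }m_j/2\text{ times before }\tau_{j-1}\big)\le\delta N .$$

**Proof:** For $j=1$ there are no earlier pulls. Let $j\ge2$. On $G$, each pull before $\tau_{j-1}$ follows a distinct success among the first $C$ entries made at hubs $1,\dots,j-1$. Each such entry succeeds with conditional probability at most $p_{j-1}$. By (2), the expected number of these pulls, counted only on $G$, is at most
$$Cp_{j-1}\le N\lambda x_{j-1}=Nx_j^2=\delta Nm_j/2 .$$
Apply Markov's inequality to each arm and sum. ∎

**Proposition 1** *Let $1\le k<S$ and $\delta\le1/8$, and assume (1). Suppose that a deterministic algorithm has sample complexity at most*
$$(S-k)(A-1)\left(\frac{\delta^2\gamma^d}{8\epsilon}\right)^{\alpha_k}.$$
*Then in $M_0$ its expected number of model updates of the $N$ arms is at least $(k+1)(1-5\delta)N$, and its expected number of policy changes is at least $(k+1)\big((1-6\delta)N-1\big)$.*

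**Proof:** Call an arm *served* in phase $j$ if $G$ holds, more than $m_j$ of its rewards are read before $\tau_j$, and it is pulled at most $m_j/2$ times before $\tau_{j-1}$. By Lemmas 2 and 3 and $\Pr(G)\ge1-2\delta$, the expected number of arms served in phase $j$ is at least $(1-5\delta)N$. A served arm must be updated during the phase. Summing over phases proves the first claim.

A served arm is also pulled more than $m_j/2\ge1/\delta$ times during the phase. Let $U_j$ be the number of policy changes within phase $j$, with $U_j=0$ off $G$. Followed from the root, a deterministic policy leads to at most one arm. So the policies held during the phase lead to at most $U_j+1$ arms. Each pull of any other arm requires a policy change between the root and that pull. There are at most $U_j$ such pulls, and they serve at most $\delta U_j$ arms. Therefore
$$(1+\delta)E[U_j]+1\ge(1-5\delta)N,$$
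which gives $E[U_j]\ge(1-6\delta)N-1$. Sum over $j$. ∎

In particular, take $k=1$, $\delta<1/10$ and $\epsilon$ satisfying (1). Any deterministic algorithm that estimates each pair only once has sample complexity above $(S-1)(A-1)X^3$. This includes Rmax with any threshold.

## 5. Two Algorithms

Both algorithms keep, for each pair $z$, empirical estimates $\hat R(z)$ and $\hat T(z,\cdot)$ and a width $b(z)\le1$. These change only when $z$ is updated. Initially $\hat R(z)=0$, $\hat T(z,\cdot)$ is an arbitrary distribution, and $b(z)=1$. Ties are broken by a fixed rule, so the policy changes only after an update.

### 5.1. Scheduled Interval Estimation

The first algorithm is the exploration-bonus form of MBIE (Strehl & Littman, 2008), run with the standard batch sizes from the bandit literature. Given $k\ge1$, let
$$Y=\frac{32H^2}\epsilon,\qquad\kappa=Y^{\alpha_k-1},\qquad\ell=\ln\frac{8kS^2A}\delta,\qquad n_j=\big\lceil\ell\,\kappa^{2-2^{1-j}}\big\rceil .$$
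A pair is updated when its number of trials reaches $n_1,\dots,n_k$. The $j$th update sets $b(z)=\sqrt{\ell/n_j}$. After $j$ updates, therefore,
$$b(z)\le\kappa^{-(1-2^{-j})}\qquad(0\le j\le k),\tag{3}$$
and in particular $b(z)\le1/Y$ after the last. The agent acts greedily with respect to the solution of
$$\tilde Q(z)=\min\{H,\ \hat R(z)+Hb(z)+\gamma\hat T\tilde V(z)\},\qquad\tilde V(s)=\max_a\tilde Q(s,a).\tag{4}$$

We call the estimates *consistent* if, for every pair, every $n_j$ and every $s'$,
$$|\hat R(z)+\gamma\hat TV^*(z)-Q^*(z)|\le Hb(z),\tag{5}$$
$$|\hat T(z,s')-T(z,s')|\le\sqrt{2T(z,s')}\,b(z)+b(z)^2.\tag{6}$$
By the Hoeffding and Bernstein inequalities, each of these fails with probability at most $2e^{-\ell}$. Consistency thus fails with probability at most $2kSA(S+1)e^{-\ell}\le\delta/2$.

### 5.2. Lazy Elimination

The lower bound uses one hub for each update that it forces. This suggests updating each pair once on behalf of each state. The difficulty is that a later policy might reach the pair from that state much more often than was planned for.

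To prevent this, we combine action elimination (Even-Dar et al., 2006) with a policy that maximizes an error bound (Fiechter, 1994; Kaufmann et al., 2021). The set of available policies then only shrinks, so the current error bound limits the reach of every later policy. The new ingredient is the rule that turns this limit into an update time.

Set
$$L=\Big\lceil H\ln\frac{16H^4}\epsilon\Big\rceil,\quad\eta=\frac\epsilon{8H^2L},\quad J=\Big\lceil\frac{4SH^2}{\eta^2}\Big\rceil,\quad\beta=\Big\lceil S+\ln\frac{2SAJ}\delta\Big\rceil .$$
The trials of each pair are grouped into *blocks* of $\beta$. An update uses all completed blocks. If there are $j$ of them, it sets $b(z)=1/\sqrt j$. Each state has a set of *live* actions, initially all actions. Each pair $z$ has a list $O(z)$, initially containing all states.

**Planning.** At the start, and after each update, the algorithm does the following.

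1. Compute the optimal values $\hat Q,\hat V$ of the model $(\hat T,\hat R)$ restricted to live actions. Compute also the optimal value $u$ of the model $(\hat T,b)$ restricted to live actions, with the widths serving as rewards.
2. Permanently remove every live action with $\hat Q(s,a)<\hat V(s)-2Hu(s)$. If any was removed, return to step 1.
3. Adopt a deterministic policy $\pi$ of live actions that attains $u$ at every state. Let $v(s)$ be the smallest value of $u(s)$ in any execution of this step so far.

**Updating.** If $O(z)$ is nonempty, let $s_z$ minimize $v$ over $O(z)$, and define the target
$$m(z)=\big\lceil J\min\{1,\ v(s_z)/b(z)\}\big\rceil .$$
Before each action, the algorithm looks for a pair $z$ with a nonempty list and at least $m(z)$ completed blocks in total. If it finds one, it updates $z$, deletes $s_z$ from $O(z)$, plans, and looks again.

Each pair is updated at most $S$ times, and widths never increase. Since $1\le m(z)\le J$, every update uses between $1$ and $J$ blocks.

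For this algorithm, the estimates are *consistent* if, for every pair and every number of blocks up to $J$,
$$|\hat R(z)-R(z)|\le b(z),\qquad\tfrac12\|\hat T(z,\cdot)-T(z,\cdot)\|_1\le b(z).\tag{7}$$
The initial estimates satisfy (7) trivially. By Hoeffding's inequality and a union bound over subsets of states, consistency fails with probability at most $SAJ(2^S+2)e^{-2\beta}\le\delta/2$.

## 6. Basic Properties

Let $\rho=(1+\gamma)/2$, so that $1/(1-\rho)=2H$. The first lemma is a weighted version of the usual argument that an agent cannot often expect to reach an unknown pair (Kakade, 2003).

**Lemma 4** *Let $f_t$ be a function from pairs to $[0,1]$, determined by $c_t$. Suppose that, on every run, $(\pi_t,f_t)$ changes at most $U$ times and $\sum_tf_t(s_t,a_t)\le B$, where $B>0$. Let $y>0$. With probability at least $1-\delta/2$, both*
$$F_t:=\sum_zw_\rho^{\pi_t}(z\mid s_t)f_t(z)<y\qquad\text{and}\qquad V^{\pi_t}(s_t)-V^{\mathcal A}(c_t)<y$$
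*hold on all but $\lceil4H(B+2HU)/y\rceil\,\lceil\log_2(2/\delta)\rceil$ steps.*

**Proof:** Let $I_t$ indicate a change of $(\pi,f)$ between steps $t$ and $t+1$. Put
$$Z_t=f_t(s_t,a_t)+2HI_t,\qquad\Phi_t=E\Big[\sum_{i\ge0}\rho^iZ_{t+i}\ \Big|\ c_t\Big].$$
Couple the run from $c_t$ with one that keeps $(\pi_t,f_t)$ forever. The two agree through the first step $t+i$ with $I_{t+i}=1$. After that step, the frozen run collects at most $2H\rho^i$ of $\rho$-discounted weight, and at most $2H\rho^i$ of $\gamma$-discounted reward. Both quantities in the lemma are therefore at most $\Phi_t$.

Since $\sum_tZ_t\le B+2HU$ on every run,
$$E\Big[\sum_{t'\ge t}\Phi_{t'}\ \Big|\ c_t\Big]\le2H(B+2HU).$$
Let $K=\lceil4H(B+2HU)/y\rceil$. By Markov's inequality, from any partial path the probability of $K$ further steps with $\Phi\ge y$ is at most $1/2$. Hence the probability of $rK$ such steps is at most $2^{-r}$. ∎

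**Lemma 5** *Suppose that $\epsilon\le S^{-2}$ and that the estimates of the scheduled algorithm are consistent. Then its current policy $\pi$ satisfies, for all $s$,*
$$V^*(s)-V^\pi(s)\le4H\sum_zw^\pi_\rho(z\mid s)b(z).$$

**Proof:** The operator in (4) is a monotone contraction. By (5), or because $b=1$, it maps $Q^*$ to a function at least $Q^*$. So $e:=\tilde V-V^*$ lies in $[0,H]$. Let $D=\tilde V-V^\pi\ge e$ and $z=(s,\pi(s))$.

If $z$ has been updated, (4) and (5) give
$$D(s)\le2Hb(z)+\gamma(\hat T-T)e(z)+\gamma TD(z).$$
We treat the middle term as Azar et al. (2017) do. By (6) and the inequality of arithmetic and geometric means, $|\hat T(z,s')-T(z,s')|\le T(z,s')/(2H)+2Hb(z)^2$. Hence
$$(\hat T-T)e(z)\le\frac{TD(z)}{2H}+2SH^2b(z)^2 .$$
By (3), $b(z)\le Y^{-1/2}\le1/(SH)$. Also $\gamma(1+\frac1{2H})\le\rho$. Thus
$$D(s)\le4Hb(z)+\rho\,TD(z).$$
This also holds if $z$ has not been updated, since then $b(z)=1$ and $D\le H$. Unroll the inequality and use $V^*-V^\pi\le D$. ∎

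The remaining lemmas concern Lazy Elimination and assume that its estimates are consistent. For a stationary policy $\sigma$, let
$$W^\sigma(s)=\sum_zw_\gamma^\sigma(z\mid s)b(z),$$
and let $\hat W^\sigma$ be the same quantity computed under $\hat T$. Both lie in $[0,H]$. The current policy $\pi$ has $\hat W^\pi=u$.

**Lemma 6** *For every stationary $\sigma$, we have $\hat W^\sigma\le HW^\sigma$ and $W^\sigma\le H\hat W^\sigma$.*

**Proof:** At the pairs played by $\sigma$, (7) gives
$$\hat W^\sigma=b+\gamma\hat T\hat W^\sigma\le(1+\gamma H)b+\gamma T\hat W^\sigma=Hb+\gamma T\hat W^\sigma .$$
Unrolling proves the first inequality. Exchange $T$ and $\hat T$ for the second. ∎

**Lemma 7** *If the current policy has $W^\pi(s)\le\eta$, then $V^*(s)-V^\pi(s)\le3\epsilon/4$.*

**Proof:** Suppose that all optimal actions are live when step 1 is executed. Let $g(s)$ be the largest value of $|\hat Q(s,a)-Q^*(s,a)|$ over live $a$. Then $|\hat V-V^*|\le g$, and by (7),
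$$g(s)\le\max_{a\text{ live}}\big[Hb(s,a)+\gamma\hat Tg(s,a)\big].$$
The right side is a monotone contraction with fixed point $Hu$, so $g\le Hu$. It follows that step 2 removes no optimal action. By induction, optimal actions stay live forever.

Every action that survives step 2 has $Q^*(s,a)\ge\hat V(s)-3Hu(s)\ge V^*(s)-4Hu(s)$. By Lemma 6, $u\le HW^\pi$. Let $s=s^0,s^1,\dots$ be a trajectory of $\pi$ in the true MDP. Then
$$V^*(s)-V^\pi(s)=\sum_{i\ge0}\gamma^iE\big[V^*(s^i)-Q^*(s^i,\pi(s^i))\big]\le4H^2\sum_{i\ge0}\gamma^iE[W^\pi(s^i)] .$$
Each term $\gamma^iE[W^\pi(s^i)]$ is a tail of the series that defines $W^\pi(s)$, so it is at most $\eta$. It is also at most $\gamma^iH$. Splitting the sum at $L$ gives the bound $4H^2L\eta+4H^4\gamma^L\le\epsilon/2+\epsilon/4$. ∎

Define $f(z)=1/m(z)$ if $O(z)$ is nonempty, and $f(z)=0$ otherwise. The next lemma is the reason that one update per state suffices.

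**Lemma 8** *If the current policy has $W^\pi(s)>\eta$, then $\sum_zw^\pi_\gamma(z\mid s)f(z)>1/(4JH)$.*

**Proof:** Abbreviate $W=W^\pi(s)$ and $w(z)=w_\gamma^\pi(z\mid s)$.

First suppose that $s\notin O(z)$. Let $v_0$ and $b_0$ be the values of $v(s)$ and $b(z)$ just before the update that deleted $s$ from $O(z)$. The number $v_0$ was the value of $u(s)$ at some earlier planning. At that time the width of $z$ was at least $b_0$, and the current policy $\pi$ used only live actions. Lemma 6, applied at that time, gives $w(z)b_0\le Hv_0$. Also $w(z)\le H$. So the update used at least
$$J\min\{1,v_0/b_0\}\ge Jw(z)/H$$
blocks, and the current width satisfies $w(z)b(z)\le\sqrt{Hw(z)/J}$. At most $S$ pairs have $w(z)>0$, and $\sum_zw(z)=H$. By the Cauchy–Schwarz inequality,
$$\sum_{z:\,s\notin O(z)}w(z)b(z)\le H\sqrt{S/J}\le\eta/2<W/2 .$$

Now suppose that $s\in O(z)$. Then $v(s_z)\le v(s)\le u(s)\le HW$. Since $JW\ge1$ and $b(z)\le1$,
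$$m(z)\le\frac{JHW}{b(z)}+1\le\frac{2JHW}{b(z)} .$$
Equivalently, $b(z)\le2JHWf(z)$. Combining the two cases,
$$\frac W2<\sum_{z:\,s\in O(z)}w(z)b(z)\le2JHW\sum_zw(z)f(z).$$
Divide by $2JHW$. ∎

## 7. Sample Complexity with Few Updates

For each algorithm, a poor current policy must put substantial weight on pairs that are awaiting an update. Lemma 4 limits how often that can happen.

**Proposition 2** *Let $k\ge1$ and $\epsilon\le S^{-2}$. The scheduled algorithm updates each pair at most $k$ times, changes its policy at most $kSA$ times, and has sample complexity*
$$O\left(kSA\Big(\frac{H^2}\epsilon\Big)^{\alpha_k}\ln\frac{8kS^2A}\delta\,\ln\frac2\delta\right).$$

**Proof:** Let $f_t(z)=b(z)$ if $z$ has had fewer than $k$ updates, and $f_t(z)=0$ otherwise. By (3), the trials of a pair between its $j$th and $(j+1)$th updates have total weight at most
$$n_{j+1}\kappa^{-(1-2^{-j})}\le2\ell\kappa\qquad(0\le j<k).$$
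Apply Lemma 4 with $B=2kSA\ell\kappa$, $U=kSA$ and $y=\epsilon/(8H)$. Since $H\le\kappa$ and $\kappa Y=Y^{\alpha_k}$, the number of exceptional steps has the stated order.

On any other step, if the estimates are consistent, Lemma 5 gives
$$V^*(s_t)-V^{\mathcal A}(c_t)\le4H\Big(F_t+\frac{2H}Y\Big)+y\le\frac\epsilon2+\frac\epsilon4+\frac\epsilon8 .$$
The two failure probabilities sum to at most $\delta$. ∎

**Proposition 3** *Lazy Elimination updates each pair at most $S$ times, changes its policy at most $S^2A$ times, and has sample complexity*
$$O\big(S^2AH^2J(\beta+H)\ln(2/\delta)\big)=\tilde O\big(S^4AH^{11}/\epsilon^2\big).$$

**Proof:** Use the weight $f$ of Lemma 8. The updates of a pair $z$ divide time into periods, and its list is nonempty in at most $S$ of them. Within such a period, $b(z)$ and $O(z)$ are fixed and $v$ does not increase, so $f(z)$ does not decrease.

Whenever $z$ is played in the period, fewer than $m(z)$ blocks are complete. Counting that play, $z$ has been tried at most $\beta m(z)$ times. The weight accumulated so far in the period is therefore at most $\beta m(z)f(z)=\beta$.

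Apply Lemma 4 with $B=\beta S^2A$, $U=S^2A$ and $y=1/(4JH)\le\epsilon/4$. The number of exceptional steps has the stated order. Suppose that the estimates are consistent, and consider any other step. Since $w_\gamma\le w_\rho$, Lemma 8 gives $W^{\pi_t}(s_t)\le\eta$. Lemma 7 then gives $V^*(s_t)-V^{\mathcal A}(c_t)\le3\epsilon/4+y\le\epsilon$. The two failure probabilities again sum to at most $\delta$. ∎

We can now combine the bounds. Fix $S$, $A$, $\gamma$ and a budget that must be respected on every run. Call an exponent $\alpha$ *attainable* if, for each fixed $\delta$, deterministic algorithms within the budget achieve sample complexity $\tilde O(\epsilon^{-\alpha})$ as $\epsilon\to0$.

**Proposition 4** *Fix $0<\gamma<1$, let $A\ge2$, and consider deterministic algorithms.*

*(a) With at most $k\ge1$ model updates per pair, the least attainable exponent is $2+1/(2^k-1)$ if $k<S$, and $2$ if $k\ge S$.*

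*(b) Let $\nu\ge1$ be real, and let $S$ and $A$ be sufficiently large in terms of $\nu$. With at most $\nu SA$ policy changes, the least attainable exponent is $2+1/(2^{\lfloor\nu\rfloor}-1)$. The same holds with at most $\nu SA$ model updates in total.*

*(c) Fix $c\ge4$ and $\delta=1/12$, and write $\Lambda=\ln(1/\epsilon)$. Suppose that $\epsilon$ is sufficiently small in terms of $c$ and $\gamma$, that $S\ge8$, and that $SA\le e^{\sqrt\Lambda}$. The least budget of policy changes that permits sample complexity $(SA\Lambda)^c/\epsilon^2$ is*
$$\Theta\big(SA\min\{S,\ \ln\ln(1/\epsilon)\}\big).$$
*The same holds for model updates.*

**Proof:** (a) The upper bounds are Propositions 2 and 3. If $k<S$, take $\delta<1/(5(k+1))$. Then $(k+1)(1-5\delta)N>kN$, so Proposition 1 shows that the sample complexity exceeds $NX^{\alpha_k}$ for all small $\epsilon$.

No exponent below 2 is attainable with any budget. Take an absorbing state at which one action has Bernoulli mean $1/2\pm2\epsilon$ and the others have mean $1/2$. With at most $C$ mistakes, a majority vote over the first $2C+1$ actions reveals the sign. For $\delta\le1/4$, this requires $C=\Omega(\epsilon^{-2})$ by Pinsker's inequality.

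(b) Let $k=\lfloor\nu\rfloor$. Proposition 2 respects the budget. Since $k+1>\nu$, for small $\delta$ and large $S$ and $A$ we have
$$(k+1)\big((1-6\delta)(S-k)(A-1)-1\big)>\nu SA .$$
Both counts in Proposition 1 then exceed the budget, which gives the lower bound.

(c) For the upper bound, use either Proposition 3 or Proposition 2 with $k=\lceil\log_2\Lambda\rceil+1$, whichever allows fewer updates. The first gives sample complexity $O(S^4A\Lambda^3/\epsilon^2)$. For the second, $\epsilon\le S^{-2}$ and $(H^2/\epsilon)^{\alpha_k}=O(\epsilon^{-2})$. Both are within the allowance when $\epsilon$ is small.

For the lower bound, take $k=\min\{\lfloor S/2\rfloor,\lfloor\frac13\log_2\Lambda\rfloor\}$. Since $d=O(\sqrt\Lambda)$, condition (1) holds for small $\epsilon$, and $\ln X=\Lambda-O(\sqrt\Lambda)$. As $\alpha_k\ge2+\Lambda^{-1/3}$,
$$\ln X^{\alpha_k}\ge2\Lambda+\Lambda^{2/3}-O(\sqrt\Lambda).$$
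The logarithm of the allowed sample complexity is only $2\Lambda+O(\sqrt\Lambda)$, so Proposition 1 applies. Here $N\ge SA/4\ge4$. Both expected counts are therefore at least $(k+1)(N/2-1)\ge(k+1)SA/16$. ∎

## 8. Conclusion

The exponent 3 in Strehl and Littman's bound is the best possible for a deterministic learner that estimates each pair once, as soon as there are two states. Revising the model gives a provable advantage, and Proposition 4 measures it. Each further update per pair roughly halves the excess of the exponent over 2, and the $S$th removes the excess entirely.

Two questions remain. We have not determined the dependence on the horizon, and the polynomial in Proposition 3 is surely loose. The lower bound also relies on deterministic action choice. A stochastic policy can sample many arms at once, and it can enter with a probability too small to count as a mistake. The tradeoff for such policies may be different.
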